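# A Ruin-and-Symmetry Proof of the Regret Bound of EXP3.R

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the switching bandit problem, the best arm changes at unknown times. The algorithm EXP3.R of Allesiardo and Féraud resets EXP3 when its exploration samples contradict its weights, and has regret $O(N\sqrt{T\log T})$ over $T$ rounds divided into $N$ segments. We give an elementary proof of their theorem that never estimates the mean of an arm. The best arm keeps the largest weight by a gambler's ruin inequality, and it acquires the largest weight by symmetry. For $N\ge2$ we obtain the published bound, with its constants and over its whole range of parameters. For $N=1$ the published bound lacks a term and is false, and we prove the corrected one.**

## I. Introduction

In a multi-armed bandit problem, a player picks one of $K$ arms in each round and sees the reward of that arm only. The algorithm EXP3 [2] competes with the best fixed arm. In the *switching* problem [3], the mean rewards vary, and the player is compared with a policy that follows the best arm.

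EXP3.R [1] uses the uniform exploration of EXP3 to test the arm of largest weight, and resets the weights when that arm is beaten. The published analysis builds a confidence interval for each arm. This is delicate, because the means move during sampling, the sample sizes are random, and the tested arm depends on the samples.

**Summary of the Contributions.** We prove Theorem 1 of [1] by following one property: whether the best arm has the largest weight.

- While the property holds, losing it or suffering a reset requires a random walk to climb against its drift (Lemma 2).
- After a switch, each test restores the property with probability at least about $1/K$, because exploration treats all arms alike (Lemma 3). This is enough, since the theorem allows a delay of order $K$ tests.

Neither argument depends on how the means move within a segment or on which arm is tested. The rest of the proof is the one-round inequality of EXP3 and a calculation that matches the published constants.

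## II. Previous Works

The proof in [1] models the samples of an arm as draws from an urn and applies Serfling's inequality [4]. It then splits the regret into the costs of resets and of delays, following Yu and Mannor [5]. We keep this split. EXP3.R also appears in the journal article [6], whose text we have not consulted; our comparisons refer to [1]. We know of no other proof of the bound. Nakhe and Reiffenhäuser [7] also use sampling without replacement, but for a different algorithm, whose intervals have fixed length and whose test ignores the weights.

Comparing Bernoulli arms through a gambler's ruin on their success counts is classical [8]; see [9] for a recent account. Zierahn et al. [10] use pairwise supermartingales of importance-weighted rewards to handle moving means. Random sampling order is used against moving means in [11]. Our coupling by a common uniform variable and our bound on an expected maximum are standard devices.

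We quote two probabilistic results.

- *Maximal inequality.* A nonnegative supermartingale started at $1$ reaches a level $c>0$ with probability at most $1/c$.
- *Hoeffding's inequality* [12]. A sum of independent variables with ranges of lengths $c_i$ falls at least $r>0$ below its mean with probability at most $\exp(-2r^2/\sum_i c_i^2)$.

## III. Optimal Policy and Cumulative Regret

**Setting.** In round $t\le T$, arm $k$ has a Bernoulli reward $x_k(t)$ whose mean $\mu_k(t)$ is fixed in advance. Rewards of different rounds are independent. The player chooses $k(t)$ and observes $x_{k(t)}(t)$. We assume $K\ge2$, since a single arm gives no regret.

**The optimal policy.** The horizon is divided into $N$ *segments*. Throughout a segment, one arm has the highest mean, although all the means may vary. We call this arm $*$. The expected regret, over both the rewards and the player's choices, is

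$$R=\mathbf E\sum_{t=1}^T\big(\mu_*(t)-\mu_{k(t)}(t)\big).$$

We write $\mathbf E_t$ for expectation given the rounds before $t$, and omit the argument $t$ when it is clear.

## IV. Algorithm

The parameters are $\gamma$, $\delta$ and $H$. Set

$$\eta=\frac\gamma K,\qquad n=\eta H,\qquad L=\log\frac1\delta,\qquad \epsilon=\sqrt{\frac{L}{2n}}.$$

**The EXP3 algorithm** keeps weights $w_k$, initially $1$, with $q_k=w_k/\sum_jw_j$. In each round it draws an independent *label* $J_t$, equal to each arm with probability $\eta$ and to $0$ otherwise. It plays $J_t$ if $J_t\ne0$, and samples from $q$ if $J_t=0$. Thus arm $k$ is played with probability $p_k=(1-\gamma)q_k+\eta$. Each $w_k$ is then multiplied by $e^{g_k}$, where

$$g_k=\frac{\eta\,x_k}{p_k}\mathbf 1\{k(t)=k\}\in[0,1],\qquad \mathbf E_t\,g_k=\eta\mu_k .$$

**The detection test** divides time into *intervals*. An interval ends as soon as every arm has occurred in it at least $n$ times as a label. Let $n_k\ge n$ be the number of its rounds labelled $k$, and let $\hat\mu_k$ be the average reward in those rounds. For any other sequence $(y_t)$, we write $\hat y_k$ for its average over the same rounds.

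**The EXP3.R algorithm** runs EXP3 and performs a test after the last update of each interval. Call an arm of maximal weight a *leader*. The test picks a leader $k_{\max}$ and resets all weights to $1$ if $\hat\mu_k\ge\hat\mu_{k_{\max}}+2\epsilon$ for some $k$.

We use the hypothesis of [1].

*Assumption 1:* In every round, $\mu_*-\mu_k\ge4\epsilon$ for all $k\ne*$.

This forces $4\epsilon\le1$. Hence $\delta>0$ and

$$n\ge8L. \tag{1}$$

### A. Analysis

Throughout, Assumption 1 holds and $\delta<1/2$. When we study a given segment, we prolong it forever by repeating its last means. This changes nothing before the segment ends, and lets every interval finish.

Lemma 1 is the gambler's ruin inequality.

*Lemma 1:* Let $a,z>0$. If $u_t,v_t\in[0,1]$ are adapted and $\mathbf E_tu_t\le(1-a)\mathbf E_tv_t$, then the walk $\sum_{s\le t}(u_s-v_s)$ ever reaches $z$ with probability at most $e^{-az}$.

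*Proof 1:* By convexity,

$$e^{a(u-v)}\le\big(1+(e^a-1)u\big)\big(1-(1-e^{-a})v\big)\le1+(e^a-1)(u-e^{-a}v).$$

Since $1-a\le e^{-a}$, the process $\exp\big(a\sum_{s\le t}(u_s-v_s)\big)$ is a supermartingale. Apply the maximal inequality. □

Lemma 2 shows that the best arm tends to keep the lead. Call an interval *faulty* if it lies in one segment, $*$ is a leader at its start, and at its test some $k\ne*$ satisfies

$$\hat\mu_k\ge\hat\mu_*+2\epsilon\qquad\text{or}\qquad w_k\ge w_*. \tag{2}$$

*Lemma 2:* Given the past at its start, an interval is faulty with probability at most $K\delta$.

*Proof 2:* Suppose $*$ is a leader at the start, and fix $k\ne*$. Run the following three walks from the start of the interval.

| Walk | $u$ | $v$ | $a$ |
|---|---|---|---|
| Successes | $x_k\mathbf 1\{J=k\}$ | $x_*\mathbf 1\{J=*\}$ | $4\epsilon$ |
| Failures | $(1-x_*)\mathbf 1\{J=*\}$ | $(1-x_k)\mathbf 1\{J=k\}$ | $4\epsilon$ |
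| Weights | $g_k+2\epsilon\mathbf 1\{J=*\}$ | $g_*$ | $2\epsilon$ |

In each row $u,v\in[0,1]$; for the last row, note that $g_k=0$ when $J=*$. Since $\mathbf E_tv\le\eta$, Assumption 1 gives

$$\mathbf E_tu\le\mathbf E_tv-a\eta\le(1-a)\mathbf E_tv .$$

If (2) holds, one of the walks ends at $2\epsilon n$ or above:

- If $\hat\mu_k\ge\hat\mu_*+2\epsilon$ and $n_k\ge n_*$, the first ends at $n_k\hat\mu_k-n_*\hat\mu_*\ge2\epsilon n_*$.
- If $\hat\mu_k\ge\hat\mu_*+2\epsilon$ and $n_k<n_*$, the second ends at $n_*(1-\hat\mu_*)-n_k(1-\hat\mu_k)\ge2\epsilon n_k$.
- If $w_k\ge w_*$, then $\sum(g_k-g_*)\ge0$, so the third ends at $2\epsilon n_*$ or above.

By Lemma 1 and $2n\epsilon^2=L$, the probability of (2) is at most $2\delta^4+\delta^2\le\delta$. Sum over $k$. □

Lemma 3 shows how the best arm gains the lead. Call an interval lying in one segment *decisive* if $\hat\mu_*\ge\hat\mu_k+2\epsilon$ for all $k\ne*$. After such an interval $*$ is a leader, because either $k_{\max}=*$ or the weights are reset.

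Let $(b_t)$ be independent Bernoulli variables of mean $4\epsilon$, independent of the labels. For one interval, define

$$\theta=\mathbf P\big(\hat b_j+\hat b_k<4\epsilon\text{ for some }j\ne k\big).$$

This number depends only on $K$ and the parameters.

*Lemma 3:* Given the past at its start, an interval of the prolonged segment is decisive with probability at least $(1-\theta)/K$.

*Proof 3:* Only one reward is observed in each round. We may therefore realize the rewards as $x_k(t)=\mathbf 1\{U_t\le\mu_k(t)\}$, with independent $U_t$ uniform on $[0,1]$. Take

$$b_t=\mathbf 1\{\mu_*(t)-4\epsilon<U_t\le\mu_*(t)\},\qquad y_t=x_*(t)-b_t/2 .$$

Then $x_*=y+b/2$, and $x_k\le y-b/2$ for $k\ne*$. Hence

$$\hat\mu_*-\hat\mu_k\ge(\hat y_*-\hat y_k)+\tfrac12(\hat b_*+\hat b_k). \tag{3}$$

The labels are independent of $(U_t)$. Their law and the rule that ends the interval are unchanged when the arms are permuted. So the $K$ pairs $(\hat y_k,\hat b_k)$ are exchangeable.

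Let $A_i$ be the event that $\hat y_i=\max_k\hat y_k$ and that $\hat b_j+\hat b_k\ge4\epsilon$ for all $j\ne k$. These $K$ events are equally likely, and their union has probability $1-\theta$. Thus $\mathbf P(A_*)\ge(1-\theta)/K$. On $A_*$, the interval is decisive by (3). □

Theorem 1 is the regret bound. The statement in [1] has $N-1$ in place of the leading $1$ of the second term, so (4) implies it for every $N\ge2$.

*Theorem 1:* Let $0<\gamma\le1$, $0\le\delta<1/2$, $H>0$ and $N\ge1$. Under Assumption 1, EXP3.R satisfies

$$R\le(e-1)\gamma T+\Big(1+\frac{K\delta T}{H}+K\delta\Big)\frac{K\log K}{\gamma}+(N-1)HK\Big(\frac1{1-2\delta}+1\Big). \tag{4}$$

*Proof 4:* Write $\Lambda=\log K$, and let $\ell$ be the mean length of an interval. If $n\le K\delta\Lambda$, the second term of (4) is at least $T$ and there is nothing to prove. So assume

$$n>K\delta\Lambda. \tag{5}$$

Part 1 bounds the regret in terms of $\ell$ and $\theta$. Part 2 estimates these two numbers, and shows in particular that $\theta<1$.

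**Part 1: the regret.** We start with the one-round calculation of [2]. Let $d_t$ be the change of $\log q_*$ caused by the update of round $t$, before any reset. Since $e^g\le1+g+(e-2)g^2$ on $[0,1]$,

$$d_t=g_*-\log\sum_kq_ke^{g_k}\ge g_*-\sum_kq_k\big(g_k+(e-2)g_k^2\big).$$

Multiply by $(1-\gamma)/\eta$, and use $(1-\gamma)q_k\le p_k$ and $p_k\mathbf E_tg_k^2\le\eta^2$. This gives

$$\mu_*-\sum_kp_k\mu_k\le(e-1)\gamma+\frac{1-\gamma}{\eta}\,\mathbf E_td_t. \tag{6}$$

In each segment after the first, the *wait* consists of the rounds up to the end of its first decisive interval, or of the whole segment if there is none. An interval already in progress at the switch needs at most $\ell$ more rounds on average. By Lemma 3, the wait reaches the $i$-th new interval with probability at most $(1-\frac{1-\theta}K)^{i-1}$. Given that it does, this interval has mean length $\ell$. So a wait has mean length at most

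$$D=\ell\Big(1+\frac K{1-\theta}\Big).$$

Cut the rounds outside the waits into *runs*, at the resets and at the ends of segments. Each run starts a new interval with $*$ as a leader, so it starts with $q_*\ge1/K$. Over a run, $\sum d_t$ therefore telescopes to at most $\Lambda$.

Within a segment, a non-faulty interval that starts with $*$ as a leader ends with $*$ as the only leader and with no reset. Hence every run that ends in a reset contains a faulty interval. The number of runs is thus at most $N$ plus the number of faulty intervals.

Each completed interval uses the label $1$ at least $n$ times, and this label occurs $\eta T$ times on average. So on average at most $T/H+1$ intervals begin. By Lemma 2, on average at most $K\delta(T/H+1)$ are faulty.

Whether a round belongs to a wait is known before it is played. Charging $1$ to each such round and applying (6) to the others, we obtain

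$$R\le(e-1)\gamma T+\Big(N+\frac{K\delta T}H+K\delta\Big)\frac{\Lambda}{\eta}+(N-1)D. \tag{7}$$

**Part 2: the constants.** To pass from (7) to (4), it remains to check that

$$\eta D+\Lambda\le nK\,\frac{2(1-\delta)}{1-2\delta}. \tag{8}$$

This inequality involves neither rewards nor weights.

*(a) We have $\theta\le16\delta^4$.* Condition on the labels. For each pair of arms, Hoeffding's inequality gives

$$\mathbf P(\hat b_j+\hat b_k<4\epsilon)\le e^{-16n\epsilon^2}=\delta^8 .$$

Define $z>0$ by $K^2\delta^4=32z^4$. There are fewer than $K^2/2$ pairs, so the claim follows if $z\le1$.

If $z>1$, then $K\ge23$. From (5) and $1/\delta\ge eL$ we get $n>\sqrt{32}\,e\log(23)Lz^2>48Lz^2$, so $\epsilon n\ge\sqrt{24}\,Lz$. Since $n_k\ge n$, Jensen's inequality gives

$$\mathbf E\,2^{-n\hat b_k}=\big(\mathbf E\,2^{-bn/n_k}\big)^{n_k}\le(1-2\epsilon)^n .$$

By Markov's inequality and $\log(1-x)\le-x-x^2/2$,

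$$\mathbf P(\hat b_j+\hat b_k<4\epsilon)\le2^{4\epsilon n}(1-2\epsilon)^{2n}\le\delta^2e^{-4(1-\log2)\epsilon n}\le\delta^{2+6z}\le\delta^8z^{-4}.$$

The last two steps use $4(1-\log2)\sqrt{24}>6$ and $\delta^{6(z-1)}\le e^{-4(z-1)}\le z^{-4}$. Summing over the pairs proves the claim.

*(b) We have $5\eta\ell\le6n+6+16\Lambda$.* The length of an interval is $\max_k\tau_k$, where each $\tau_k$ is a sum of $\lceil n\rceil$ independent geometric variables of mean $1/\eta$. For $s=(1-5\eta/16)^{-1}$, Jensen's inequality gives

$$s^\ell\le\sum_k\mathbf E\,s^{\tau_k}=K(16/11)^{\lceil n\rceil}.$$

Take logarithms, using $\log s\ge5\eta/16$ and $\log(16/11)<3/8$.

*(c) We have $16\Lambda+(6n+6+21\Lambda)/K\le3n+26$.* As $K\ge2$, it suffices to check this with $n$ replaced by a lower bound.

For $K\le6$, use $n\ge5.5$, which follows from (1). The right side is then $42.5$. For $K=2,\dots,6$, the left side is below $38,39,40,41,42$ respectively.

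For $K\ge7$, use $n\ge6\Lambda-6$. This holds because otherwise (1) would give

$$K\delta\Lambda>e^{1+n/24}\Big(1+\frac n6\Big)\ge e\Big(1+\frac n{24}\Big)\Big(1+\frac n6\Big)=e\Big(\frac{3n}8+\Big(1-\frac n{12}\Big)^2\Big)>n,$$

contrary to (5). The claim becomes $(57\Lambda-30)/K\le2\Lambda+8$. This is true at $K=7$, and from there the left side decreases while the right side increases.

*(d) We have $n(1+10\delta)\ge32$.* By (1), it suffices that $L(1+10e^{-L})\ge4$ for $L\ge\log2$. This function equals $6\log2>4$ at the endpoint and tends to infinity. At any critical point it equals $L^2/(L-1)\ge4$.

Using (b), (c) and (d) in turn,

$$(K+1)\eta\ell+\Lambda\le\frac K5\Big(6n+6+16\Lambda+\frac{6n+6+21\Lambda}K\Big)\le\frac K5(9n+32)\le2(1+\delta)nK .$$

By (a), $\eta D+\Lambda\le2(1+\delta)nK/(1-16\delta^4)$. This implies (8), because

$$\frac{(1-\delta)(1-16\delta^4)}{1-2\delta}=1+\delta+2\delta^2+4\delta^3(1-2\delta)\ge1+\delta .$$

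□

Corollary 1 recovers the tuned bound of [1] unchanged, including the case $N=1$.

*Corollary 1:* Let $T\ge10$ and $C\ge1$, and take

$$\delta=\sqrt{\frac{\log T}{KT}},\qquad\gamma=\sqrt{\frac{K\log K\log T}{T}}\le1,\qquad H=C\sqrt{T\log T}.$$

Under Assumption 1,

$$R\le(e-1)\sqrt{TK\log K\log T}+N\sqrt{TK\log K}+(C+1)K\sqrt{T\log K}+3NCK\sqrt{T\log T}.$$

*Proof 5:* If $\delta>1/4$, then $T<8\log T$ and the last term exceeds $T$. Otherwise $1+1/(1-2\delta)\le3$. Moreover, $K\delta T/H$ and $K\delta$ are each at most $\sqrt K$, and $K\log K/\gamma\le\sqrt{TK\log K}$. Substitute these bounds in (4). □

### B. Discussion

**What is simpler.** The proof needs no urn model, no inequality for sampling without replacement, no time-averaged means, and no independence between tests. Its bandit content ends at (7). For fixed $K$ and $C$, that bound already gives $O(N\sqrt{T\log T})$, using only the immediate estimates $\theta\le K^2\delta^8/2$ and $\ell\le K\lceil n\rceil/\eta$. The rest of Part 2 serves to reach the published constants for every $K$ and $\delta$.

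With that calculation included, our text is not shorter than the argument in [1]. It does, however, settle two points that the latter leaves open.

1. Even when all confidence intervals hold, a reset occurs whenever a suboptimal arm leads at a test. This can happen repeatedly within one segment, and [1] counts only one such reset per switch. The third walk of Lemma 2 controls the others.
2. The detection probability $1-2\delta$ is derived in [1] for a fixed arm, but is applied to $k_{\max}$, which depends on the same samples. A decisive interval works for any $k_{\max}$.

**The case $N=1$.** The published bound omits the cost of the first run of EXP3, and fails without it. Take $K=2$, $T=1$, means $1$ and $0$, $\gamma=0.1$, $\delta=10^{-3}$ and $H=2000$. Then $4\epsilon<0.75$, so Assumption 1 holds. The regret is $1/2$, while the published bound is below $0.2$. Bound (4) restores the missing term $K\log K/\gamma$.

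## V. Conclusion

The regret bound of EXP3.R follows from two facts about the leader: the best arm gains the lead by symmetry, and it keeps the lead by a gambler's ruin inequality. They give the published theorem for $N\ge2$, its correction for $N=1$, and the published corollary for all $N$.

## References

[1] Allesiardo, R., Féraud, R.: EXP3 with drift detection for the switching bandit problem. In: IEEE International Conference on Data Science and Advanced Analytics (2015)

[2] Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R.E.: The nonstochastic multiarmed bandit problem. SIAM J. Comput. **32**(1) (2002) 48–77

[3] Garivier, A., Moulines, E.: On upper-confidence bound policies for non-stationary bandit problems. arXiv:0805.3415 (2008)

[4] Serfling, R.J.: Probability inequalities for the sum in sampling without replacement. Ann. Statist. **2**(1) (1974) 39–48

[5] Yu, J.Y., Mannor, S.: Piecewise-stationary bandit problems with side observations. In: ICML (2009) 1177–1184

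[6] Allesiardo, R., Féraud, R., Maillard, O.-A.: The non-stationary stochastic multi-armed bandit problem. Int. J. Data Sci. Anal. **3** (2017) 267–283

[7] Nakhe, P., Reiffenhäuser, R.: Trend detection based regret minimization for bandit problems. arXiv:1709.05156 (2017)

[8] Bechhofer, R.E., Kiefer, J., Sobel, M.: Sequential Identification and Ranking Procedures. University of Chicago Press (1968)

[9] Azizi, M., Ross, S., Zhang, Z.: Guaranteed fixed-confidence best arm identification in multi-armed bandits: simple sequential elimination algorithms. arXiv:2106.06848 (2021)

[10] Zierahn, L., Koolen, W.M., Agrawal, S., Katsimerou, C., van der Hoeven, D.: Best arm identification for bandits with shifting means. arXiv:2610.10488 (2026)

[11] Allesiardo, R., Féraud, R., Maillard, O.-A.: Random shuffling and resets for the non-stationary stochastic bandit problem. arXiv:1609.02139 (2016)

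[12] Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. **58**(301) (1963) 13–30
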